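# Tight Bounds for Distributed Selection in the Coordinator Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their work on distributed SVM with outliers, Liu, Ding, Huang and Xu find the $t$-th smallest of the numbers held by $k$ nodes with $O(k\log t)$ deterministic transfers of numbers. We determine how far this can be improved. Let the inputs be distinct $b$-bit numbers, and let a transfer carry $b$ arbitrary bits. Assume $k\ge2$, $b\ge4\log t$ and $m=t/k\ge4$. We prove that the deterministic and randomized complexities are, respectively,

$$\Theta\Big(k\frac{\log m}{\log b}+k\min\Big\{k,\frac{\log m}{\log\log m}\Big\}\Big)\qquad\text{and}\qquad\Theta\Big(k+k\frac{\log m}{\log(kb)}\Big).$$

Thus for $\log t\le k\le\sqrt t$, a deterministic protocol can save a factor of order $\log\log t$ and no more, however long the numbers are. The lower bounds do not assume that the protocol is comparison-based. If a rank error of $\delta t$ is allowed, the same formulas hold with $m=t/(k+\delta t)\ge4$.

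**Keywords and phrases** Distributed Selection, Communication Complexity, Coordinator Model, Lower Bound

## 1 Introduction

Finding the $t$-th smallest of a set of distributed numbers, or *keys*, is a basic step in removing outliers from distributed data. For example, the robust SVM algorithm of Liu, Ding, Huang and Xu [12] repeatedly needs the $t$-th smallest projection of the data onto a direction. This step accounts for the factor $k\log t$ in their communication cost. They implement it deterministically with $O(k\log t)$ transfers of numbers [12, Lemma 16], and give no lower bound for it.

Selection has been studied in several distributed settings. One family of results treats keys as indivisible objects. Rodeh [16] and Chin and Ting [3] find the median of two sets with a logarithmic number of messages. Frederickson and Johnson [6] select from $k$ sorted lists with an optimal $\Theta(k\log(t/k))$ comparisons for $t\ge2k$, and a coordinator can run their algorithm with that many transfers. Frederickson [5] gives message bounds for particular networks. Kuhn, Locher and Wattenhofer [10] give time bounds for general networks. The lower bounds in this family restrict what an algorithm may do with a key, so they do not cover messages built from pieces or hashes of many keys.

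A second family looks at the bits of the keys [2, 11, 13]. Here the closest lower bounds are those of Guha and McGregor [8] and Chakrabarti, Cormode and McGregor [1]. They reduce pointer jumping to the median problem and bound the number of rounds or passes. A bound on rounds does not say how many of the $k$ nodes must speak in each round. Moreover, these bounds weaken as the messages get longer, and they do not distinguish deterministic from randomized protocols.

In this paper we determine the number of transfers for unrestricted protocols, up to constant factors. We allow a rank error of $\delta t$ and put $m=t/(k+\delta t)$. For distinct $b$-bit keys with $k\ge2$, $m\ge4$ and $b\ge4\log t$, we show that the deterministic and randomized complexities are

$$\mathsf D=\Theta\Big(k\frac{\log m}{\log b}+k\min\Big\{k,\frac{\log m}{\log\log m}\Big\}\Big),\qquad \mathsf R=\Theta\Big(k+k\frac{\log m}{\log(kb)}\Big).$$

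For exact selection this has three consequences.

1. If $t\ge k^2$, and either $k\ge\log t$ or $b=O(\log t)$, then $\mathsf D=\Theta(k\log t/\log\log t)$. This is asymptotically below the comparison bound of [6].
2. Randomization helps. For $t=k^2$ we have $\mathsf R=\Theta(k)$ but $\mathsf D=\Theta(k\log k/\log\log k)$.
3. For very long keys ($b\ge t$) and $k\le\log m/\log\log m$, we have $\mathsf R=\Theta(k)$ but $\mathsf D=\Theta(k^2)$.

The main new ingredient is the deterministic lower bound. When keys are long, one transfer can carry a hash of every key of a node, so a short pointer cannot be hidden. Instead, we give all nodes the same long prefixes. A deterministic protocol can verify that the nodes agree on only a few of them. Our adversary steers the answer by introducing disagreements that have not yet been ruled out.

For positive points on a line, the optimal margin of one-class SVM with $t-1$ outliers is the $t$-th smallest point, so our bounds apply to computing that margin exactly. We make no claim about approximating the margin. The upper bounds are for the coordinator model, while the lower bounds extend to other networks up to an additive $O(k)$ (Section 4.4).

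## 2 Preliminaries

### 2.1 Selection in the Coordinator Model

Logarithms are to base 2, and the smallest key has rank 1.

▶ **Definition 1** (Distributed $(t,\delta)$-selection)**.** At least $t$ distinct $b$-bit keys are divided arbitrarily among $k$ nodes. Given $\delta\ge0$, the coordinator must output a key whose rank lies in $[t,(1+\delta)t]$.

▶ **Definition 2** (Communication cost)**.** In an *exchange*, the coordinator chooses a node, sends it $b$ bits and receives $b$ bits in reply. Every choice and message is an arbitrary function of what its sender knows.

- $\mathsf D$ is the least worst-case number of exchanges of a deterministic protocol.
- $\mathsf R$ is the least worst-case expected number of exchanges of a protocol with shared randomness and error at most $1/3$.

All parties know $k,t,\delta,b$. Throughout the paper we assume

$$k\ge2,\qquad m:=\frac{t}{k+\delta t}\ge4,\qquad b\ge4\log t .$$

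In particular $b\ge12$, $\delta<1/4$ and $km\le t\le2^{b/4}$.

▶ **Lemma 3.** $\mathsf D\ge\mathsf R\ge(k-1)/3$.

**Proof.** Give $t$ large keys to node 1 and nothing to the others. Adding $2t$ smaller keys at a node $i\ne1$ makes the set of correct outputs disjoint from the previous one. Hence on the first input, each node $i\neq1$ is contacted with probability at least $1/3$. ◀

### 2.2 Encoding a Tree by Keys

Both lower bounds use the following instances. Padding that directs the answer into a chosen subtree appears in [1, 8]. We add labels, on which the nodes may disagree.

Fix integers $h\ge1$ and $s\ge2$ with

$$(2s)^{2h}\le m,\tag{1}$$

and positive integers $k\ge K_0\ge\dots\ge K_h\ge K_0/2$. Put $\lambda=\lfloor b/(4h)\rfloor$. By (1) we have $b/(4h)\ge2\log s+2$, so

$$2^\lambda\ge s^2\ge s+2,\qquad \lambda\ge b/(8h).\tag{2}$$

Let $W_h=\lceil(\delta t+1)/K_h\rceil$ and $r_h=1$. For $j<h$, let

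$$W_j=2sW_{j+1},\qquad r_j=sK_{j+1}W_{j+1}+r_{j+1}.$$

Downward induction gives

$$r_j+\delta t\le K_jW_j.\tag{3}$$

Also $K_0W_0\le(2\delta t+2+k)\sqrt m\le2(k+\delta t)\sqrt m\le t$.

▶ **Definition 4** (Tree instance)**.** Take the complete $s$-ary tree of depth $h$, with the children of each vertex numbered $0,\dots,s-1$. At every internal vertex $v$, each node $i\le K_0$ has a *label* $y_i(v)\in\{0,\dots,2^\lambda-1\}$ and an *offset* $a_i(v)\in\{0,\dots,s-1\}$.

For $v$ at depth $j$, define a multiset $A_i(v)$ of $W_j$ sequences. At a leaf, all of them are empty. At an internal vertex, they are

- $(s-a_i(v))W_{j+1}$ copies of $(y_i(v),0)$, called *low fillers*;
- the sequence $(y_i(v),c+1,\alpha)$ for each child $u$ of $v$, with number $c$, and each $\alpha\in A_i(u)$;
- $a_i(v)W_{j+1}$ copies of $(y_i(v),s+1)$.

Each sequence in $A_i(\text{root})$ becomes a key of node $i$. The key consists of the bit 1, then the entries written in $\lambda$-bit fields and padded with zeros to $2h$ fields, and then a serial number. Node 1 also holds $t-r_0$ fixed keys that begin with 0.

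Each node uses its own fixed range of serial numbers. There is room for these, since at least $b/2-1\ge\log t$ bits remain. Thus every choice of labels and offsets gives a legal input. We say that the keys arising from $A_i(v)$ lie *under* $v$.

▶ **Lemma 5.** *Let $v_0,\dots,v_J$ be a path from the root, and let $\{1,\dots,K_0\}=L_0\supseteq\dots\supseteq L_J$ with $|L_j|=K_j$. Suppose that for every $j<J$:*

*(a) the nodes of $L_{j+1}$ have a common label at $v_j$, and the nodes of $L_j\setminus L_{j+1}$ have larger labels there;*

*(b) the mean of $a_i(v_j)$ over $i\in L_{j+1}$ is an integer $c_j$, and $v_{j+1}$ is child $c_j$ of $v_j$.*

*Then for every $j<J$, field $2j+2$ of every correct output equals $c_j+1$.*

**Proof.** Let $U_j$ be the set of the $K_jW_j$ keys that the nodes of $L_j$ hold under $v_j$. We show by induction that these keys share their first $2j$ fields, that they are consecutive in the sorted input, and that the $r_j$-th of them has rank $t$. This holds for $j=0$.

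By (a), the sorted list $U_j$ begins with the $(s-c_j)K_{j+1}W_{j+1}$ low fillers of $L_{j+1}$ at $v_j$. Next come the keys of $L_{j+1}$ under the children $0,\dots,s-1$, in runs of length $K_{j+1}W_{j+1}$. Hence $U_{j+1}$ is a run preceded in $U_j$ by exactly $sK_{j+1}W_{j+1}=r_j-r_{j+1}$ keys, which completes the induction. By (3), every correct output lies in $U_J$. ◀

## 3 Communication Complexity of Distributed Selection

### 3.1 Deterministic Protocols

Our main lower bound does not depend on $b$.

▶ **Theorem 6.** $\mathsf D=\Omega\big(k\min\{k,\log m/\log\log m\}\big)$.

The proof needs a way to say that a node's replies have committed it to a label. Order the internal vertices so that ancestors come before descendants. A *labeling* assigns a label to every internal vertex.

▶ **Definition 7** (Pinned vertex)**.** Let $X$ be a set of labelings and let $Y\in X$. An internal vertex $v$ is *pinned* for $(X,Y)$ if no labeling in $X$ agrees with $Y$ on all vertices before $v$ and is larger than $Y$ at $v$.

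**Proof of Theorem 6.** We show that $\mathsf D\ge hk/16$ for every $h\ge1$ such that $360h\le k$ and (1) holds with

$$G=90h,\qquad s=12G^4 .$$

If $\min\{k,\log m/\log\log m\}$ exceeds a suitable constant, we can take $h$ proportional to it. Otherwise Lemma 3 suffices.

Let $q=\lfloor k/(4G)\rfloor$ and $K_j=(4G-2j)q$. Then $K_0\ge k/2$, and $8$ divides $K_0$. Divide the first $K_0$ nodes into $G$ classes of size $4q$, and put $\sigma_c=c+2Gc^2$ for $c=1,\dots,G$. The sums $\sigma_c+\sigma_{c'}$ with $c<c'$ are distinct, because such a sum determines both $c+c'$ and $c^2+c'^2$.

At every vertex of depth $j<h$, give the nodes of class $c$ the offset $(4G-2j-2)\sigma_c$, which is less than $s$. Suppose that a set of $K_{j+1}$ nodes contains $qn_c$ nodes of class $c$, for integers $n_c$. Then its mean offset at depth $j$ is the integer

$$\sum_c n_c\sigma_c.\tag{4}$$

Only the labels remain to be chosen. Fix a correct deterministic protocol. The *history* of a node is the sequence of requests and replies in its exchanges. For a history $\tau$, let $X_{i,\tau}$ be the set of labelings with which node $i$ answers the requests in $\tau$ as recorded. Call a node *busy* if its history has more than $h$ exchanges. Let $p=48h^2$. We proceed in two steps.

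**Claim 1.** *There is a labeling $Y$ with $Y(\mathrm{root})<2^\lambda-1$ that has the following property. For every node $i\le K_0$ and every history $\tau$ of at most $h$ exchanges with $Y\in X_{i,\tau}$, each vertex has fewer than $p$ children that are pinned for $(X_{i,\tau},Y)$.*

**Proof of Claim 1.** Fix a set $X$ of labelings and a set $V$ of $p$ internal vertices. Consider two members of $X$ for which all of $V$ is pinned, and suppose that they agree outside $V$. Then they are equal, since otherwise their first difference would lie in $V$ and would not be pinned for the smaller one. So a uniformly random labeling lies in $X$ and has all of $V$ pinned with probability at most $2^{-\lambda p}$.

There are at most $k$ nodes, $2^{2bh+1}$ histories, $m$ internal vertices, and $s^p$ ways to choose $p$ children. By (2), the probability that the property fails is at most

$$km\,2^{2bh+1}\,2^{-\lambda p/2}\le2^{b/4+2bh+1-3bh}\le2^{-8}.$$

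The root label is maximal with probability at most $1/4$, so a suitable $Y$ exists. ◀

Fix this $Y$. For a node that holds $Y$, "pinned" will refer to its current history. A *configuration of depth $j$* consists of a tree instance with the above offsets, a path $v_0,\dots,v_j$ and sets $L_0,\dots,L_j$, such that:

1. the hypotheses of Lemma 5 hold with $J=j$;
2. all nodes of $L_j$ hold $Y$, and each class meets $L_j$ in a multiple of $q$ nodes;
3. the protocol makes at least $jK_0/8$ exchanges on this input;
4. if $j<h$, then after exactly $jK_0/8$ exchanges, $v_j$ is pinned for at most $K_0/8$ non-busy nodes of $L_j$.

Giving $Y$ to all nodes yields a configuration of depth 0.

**Claim 2.** *If $j<h$ and a configuration of depth $j$ exists, then so does one of depth $j+1$.*

**Proof of Claim 2.** After the first $jK_0/8$ exchanges, let the protocol run for a *phase* of $K_0/8$ further exchanges, or until it halts. Call a node of $L_j$ *free* if it is not contacted in the phase and, at the start of the phase, it was not busy and $v_j$ was not pinned for it.

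Among the $K_0$ nodes:

- at most $2hq\le K_0/8$ lie outside $L_j$;
- at most $K_0/8$ are contacted in the phase;
- at most $K_0/8$ were busy, since there had been at most $hK_0/8$ exchanges;
- at most $K_0/8$ others had $v_j$ pinned.

So at least $K_0/2=2Gq$ nodes are free. If $f$ classes contain at least $q$ free nodes each, then $4qf+q(G-f)\ge2Gq$, which gives $f\ge G/3$.

Choose two of these classes, $c<c'$, and $q$ free nodes from each. By Definition 7, each chosen node has another labeling that is consistent with its history, agrees with $Y$ on the ancestors of $v_j$, and is larger at $v_j$. Switch these nodes to those labelings, and remove them from $L_j$ to form $L_{j+1}$. The execution up to the end of the phase is unchanged.

By (4), the hypotheses of Lemma 5 now hold with $J=j+1$. The child number is $c_j=\Sigma-\sigma_c-\sigma_{c'}$, where $\Sigma$ depends only on $L_j$. Different pairs of classes therefore lead to different children of $v_j$, and the number of available children is at least

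$$\binom{G/3}{2}\ge\frac{G^2}{20}\ge8p .$$

In particular the protocol has not halted, since by Lemma 5 no output is correct for two of these choices.

By Claim 1, at the end of the phase each non-busy node of $L_j$ has fewer than $p$ pinned children of $v_j$, taken with respect to $Y$. By averaging, some available child is pinned for at most $K_0/8$ of these nodes. The corresponding choice gives a configuration of depth $j+1$. ◀

On a configuration of depth $h$, the protocol makes at least $hK_0/8\ge hk/16$ exchanges. This proves Theorem 6. ◀

### 3.2 Randomized Protocols

Random hashing detects disagreements between labels, so for randomized protocols we hide the offsets instead. The proof adapts the entropy method for pointer chasing [14] so that each step forces contact with half of the nodes. For constant $k$, the bound is essentially that of [1, 8].

▶ **Theorem 8.** $\mathsf R=\Omega\big(k+k\log m/\log(kb)\big)$.

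**Proof.** Let $Z=(kb)^{10}$ and $s=kZ$, and let $h$ be the largest integer satisfying (1). By Lemma 3 we may assume $h\ge1$. Then $h=\Omega(\log m/\log(kb))$, $h\le b$ and $Z\le2^b$.

Take $K_j=k$ for all $j$, and set all labels to zero. Let $P_j$ be the set of nodes whose index has the parity of $j$. For $v$ at depth $j<h$ and $i\in P_j$, set $a_i(v)=kz_i(v)$, where the $z_i(v)$ are independent and uniform in $\{0,\dots,Z-1\}$. All other offsets are zero. Lemma 5 applies to the path given by

$$c_j=\sum_{i\in P_j}z_i(v_j).$$

We show that a deterministic protocol that always makes fewer than $h\lfloor k/2\rfloor$ exchanges succeeds with probability at most $1/4$. Truncating a randomized protocol by Markov's inequality and fixing its coins then gives $\mathsf R\ge h\lfloor k/2\rfloor/6$.

Divide the execution into phases. Phase $j$ ends when the protocol halts, or just before it contacts the last node of $P_j$ not yet contacted in that phase. In the second case, charge to the phase its first contacts with $P_j$, including this pending one. No exchange is charged twice, because $P_j$ and $P_{j+1}$ are disjoint. So the protocol halts in one of the phases $0,\dots,h-1$.

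Between phases $j$ and $j+1$ we reveal, for the analysis only, the values $z_i(v_j)$ with $i\in P_j$. The *record* consists of all replies and revealed values so far. Each new entry constrains only one node's input. Hence, given the record, the inputs of the nodes are independent, and each is uniform on some set.

Put $\gamma=1/(20h)$. Call a variable $z_i(v)$ *biased* if its distribution given the record is more than $\gamma$ from uniform in total variation. Call phase $j$ *fresh* if no $z_i(v_j)$ is biased at its start. Phase 0 is fresh.

Consider the record at the end of a fresh phase $j$, before the new values are revealed. Some node $i\in P_j$ was not contacted in the phase. Its variable $z_i(v_j)$ is still not biased, and it is independent of the other terms of $c_j$. Thus for every set $B$ determined by this record,

$$\Pr[c_j\in B\mid\text{record}]\le\gamma+|B|/Z.\tag{5}$$

If the protocol halts here, it is correct with conditional probability at most $\gamma+1/Z\le2\gamma$.

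There are at most $2^{2khb}$ possible records at the end of phase $j$. Those of probability less than $2^{-3khb}$ therefore have total probability at most $2^{-khb}\le\gamma$. Given any other record, the input has lost at most $3khb$ bits of entropy. By subadditivity of entropy and Pinsker's inequality, the number of biased variables is then at most $3khb/\gamma^2\le\gamma Z$.

Let $B$ be the set of children of $v_j$ that carry a biased variable. These variables belong to nodes of $P_{j+1}$, so revealing values held by $P_j$ does not change their distributions. By (5), the probability that phase $j$ is fresh and is followed by a phase that is not fresh is at most $3\gamma$. The success probability is therefore at most $3\gamma h+2\gamma\le1/4$. ◀

## 4 Optimal Distributed Selection

### 4.1 Selection by Prefix Tests

The *$g$-sample* of $N$ distributed keys consists of the keys of local rank $g,2g,\dots$ at each node. Write it as $S=\{x_1<x_2<\cdots\}$. Counting node by node gives

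$$\ell g\le\operatorname{rank}(x_\ell)\le\ell g+k(g-1),\qquad |S|g\le N\le|S|g+k(g-1).\tag{6}$$

▶ **Lemma 9.** *With $O(k)$ deterministic exchanges, $(t,\delta)$-selection reduces to exact selection among $O(km)$ keys.*

**Proof.** Let $g=\max\{1,\lfloor\delta t/(2k)\rfloor\}$ and $t'=\lceil t/g\rceil=O(km)$. By (6), the $t'$-th key of the $g$-sample is a correct output. If the sample has fewer than $t'$ keys, then the largest input key is correct. So we may keep only the sample and seek its $t'$-th key.

Now let $g'=\lceil t'/k\rceil$. The coordinator merges the nodes' lists in the $g'$-sample of the remaining keys, fetching keys on demand, until it has found the $k$-th smallest. This takes $O(k)$ exchanges. If that key exists, all larger keys are discarded. In either case, (6) shows that the target survives and that at most $2kg'=O(km)$ keys remain. ◀

Keys that have not been discarded are *active*. A bit string $\pi$ divides them into three parts: those with prefix $\pi$, those below all strings with that prefix, and those above. To *test* $\pi$, the coordinator broadcasts it, collects the sizes of the parts, and tells the nodes to keep only the part containing the target. This takes $O(k)$ exchanges. The test is a *hit* if the target has prefix $\pi$.

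**Algorithm 1** Selection by prefix tests, with an integer parameter $s\ge6$

1. Apply Lemma 9. Maintain the number $N$ of active keys and the rank $r$ of the target among them.
2. While $N>7k$, perform the following round.
   - Form the $g$-sample $S$ of the active keys for $g=\lceil N/(ks)\rceil$, so that $|S|\le ks$. The sample stays at the nodes.
   - Let $\ell=\lceil r/g\rceil$. The *pivots* are those of $x_{\ell-k-1}$ and $x_\ell$ that exist.
   - Find a prefix of each pivot, as described below. Then test these prefixes.
3. Collect the active keys and output the target.

The output is always correct, because a test never discards the target.

▶ **Lemma 10.** *Algorithm 1 has $O(1+\log m/\log s)$ rounds without a hit.*

**Proof.** Read a missing lower or upper pivot as $-\infty$ or $+\infty$. By (6), the target lies in $(x_{\ell-k-1},x_\ell]$, and at most $3kg\le3N/s+3k$ active keys lie strictly between the pivots. If there is no hit, only such keys survive. Since $s\ge6$, the quantity $N-6k$ shrinks by a factor of at least $s/3$. It starts at $O(km)$, and the loop ends once it is at most $k$. ◀

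### 4.2 Finding the Prefixes Deterministically

We give two methods. In the first, a hit lengthens the known prefix of the answer. This measure of progress comes from Karchmer's two-party median protocol (see [11]).

▶ **Lemma 11.** $\mathsf D=O(k\log m/\log\log m)$.

**Proof.** Let $s=\max\{6,\lceil\sqrt{\log m}\rceil\}$. Maintain a common prefix of the active keys, initially empty. In each round the nodes send the next $\lceil b/s\rceil$ bits of every sample key, or all remaining bits if fewer are left. This is $O(kb)$ bits in total, so it takes $O(k)$ exchanges.

Truncation preserves weak order, so sorting these pieces gives the extended prefixes of both pivots. After a hit, the tested string becomes the common prefix. Hence at most $s$ rounds have a hit. By Lemma 10 there are $O(s+\log m/\log s)$ rounds in all. ◀

In the second method, a hit eliminates a node, just as the adversary of Theorem 6 gives up nodes in each phase. As in fusion trees [7], we sort short sketches and then repair the result using one full key.

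▶ **Lemma 12.** *If $k\le\log m\le b^{1/16}$, then $\mathsf D=O(k^2+k\log m/\log b)$.*

**Proof.** Let $s=\max\{6,\lceil b^{1/16}\rceil\}$, so that $|S|=O(b^{1/8})$. Cut each key into blocks of $\lceil\sqrt b\rceil$ bits, the last possibly shorter.

At the start of a round, each node chooses a prime such that, at every block position, distinct blocks of its own active keys have distinct residues. Only $O(N^2b)$ primes divide a nonzero difference of such blocks, so a prime of $O(\log(Nb))=O(b^{1/16})$ bits suffices. The coordinator broadcasts the $k$ primes. The *fingerprint* of a block is its list of residues, which has $O(b^{1/8})$ bits.

To find a prefix of a pivot $x_u$, the parties take three steps.

1. The nodes send the fingerprints of all blocks of all sample keys. Let $J$ be the set of positions at which the fingerprint sequences of some two sample keys first differ. Then $|J|\le|S|^2$.
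2. The coordinator broadcasts $J$. The nodes send the *sketch* of each sample key, which is the sequence of its blocks at the positions in $J$.
3. The coordinator sorts the sample by sketch, breaking ties arbitrarily. It fetches and broadcasts the $u$-th key $z$. For every other sample key, its owner reports the first block position at which it differs from $z$, together with that block.

Step 1 sends $O(b^{3/4})$ bits of fingerprints, and Step 2 sends $O(b^{7/8})$ bits of sketches. Every node sends and receives $O(b)$ bits in all, so a round takes $O(k)$ exchanges.

If a key's reported position lies in $J$, then the sketches compare it with $z$ strictly and correctly. So if all reported positions lie in $J$, then $z=x_u$, and we use the whole key as the prefix. A hit then isolates the target.

Otherwise, let $j$ be the smallest reported position outside $J$, and let $C$ be the set of sample keys that agree with $z$ before position $j$. All sample keys outside $C$ are compared correctly with $z$. Hence at most $u-1$ of them lie below $C$ and at most $|S|-u$ lie above it, so $x_u\in C$. The coordinator knows how many sample keys lie below $C$, and it knows block $j$ of every key of $C$. It can therefore compute the prefix $\pi$ formed by the first $j$ blocks of $x_u$.

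Since $j\notin J$, the $j$-th blocks of the keys of $C$ all have the same fingerprint. They are not all equal, because $j$ was reported. Take a key of $C$ whose $j$-th block differs from that of $x_u$. By the choice of its prime, the owner of this key has no active key with prefix $\pi$. A hit on $\pi$ thus leaves that node without active keys.

It follows that at most $k$ rounds have a hit, and Lemma 10 bounds the other rounds. ◀

▶ **Theorem 13.** *For $k\ge2$, $m\ge4$ and $b\ge4\log t$,*

$$\mathsf D=\Theta\Big(k\frac{\log m}{\log b}+k\min\Big\{k,\frac{\log m}{\log\log m}\Big\}\Big).$$

**Proof.** The upper bound follows from Lemma 11 if $k>\log m$ or $b<(\log m)^{16}$, and from Lemma 12 otherwise.

Theorem 6 gives the second term of the lower bound. If $k\le b$, Theorem 8 gives the first. If $k>b$, then $k>b>\log m$, so the second term dominates the first. ◀

### 4.3 Using Randomness

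For small $k$ we use random fingerprints. For large $k$ we use the sampling method of Floyd and Rivest [4], whose parallel form is well known [9].

▶ **Theorem 14.** *For $k\ge2$, $m\ge4$ and $b\ge4\log t$,*

$$\mathsf R=\Theta\big(k+k\log m/\log(kb)\big).$$

*The upper bound is attained by a protocol that never errs.*

**Proof.** The lower bound is Theorem 8.

Suppose first that $k\le b^{1/16}$. Use the method of Lemma 12, but let the coordinator choose a single random prime in each round. Only $O(|S|^2b)$ primes divide a nonzero difference of corresponding sample blocks. So with probability at least $1/2$, a random prime of $O(\log b)$ bits causes no collision. In that case every reported position lies in $J$, and the prefixes are the whole pivots. Such a round either isolates the target or has no hit. By Lemma 10, the expected number of rounds is $O(1+\log m/\log b)$.

Now suppose that $k>b^{1/16}$. We may assume that $k$ exceeds a large constant, since otherwise $m$ is bounded and Lemma 9 suffices. We change the rounds of Algorithm 1 as follows. Each active key is sent independently with probability $k/N$, at an expected cost of $O(k)$. The coordinator tests the received keys of ranks $\lfloor rk/N-4\sqrt k\rfloor$ and $\lceil rk/N+4\sqrt k\rceil$, when they exist.

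By Chebyshev's inequality, the number of keys sent from any fixed set differs from its mean by less than $4\sqrt k$ with probability at least $15/16$. Apply this to the initial segments of lengths $r$ and $r\pm\lceil10N/\sqrt k\rceil$, whenever these lengths lie in $[1,N]$. With probability at least $13/16$, the tested keys enclose the target and leave $O(N/\sqrt k)$ active keys. The expected number of rounds is therefore $O(1+\log m/\log k)$. ◀

### 4.4 Extension to General Networks

A different topology does not avoid the lower bounds, and neither does the use of silence over a bounded number of rounds. We use a simulation in the spirit of [15].

▶ **Corollary 15.** *Suppose that an algorithm solves $(t,\delta)$-selection on a network of $k$ nodes with $M$ messages of $O(b)$ bits each. Suppose also that it is asynchronous, or synchronous with at most $2^{O(b)}$ rounds. Then $M+k=\Omega(\mathsf D)$ if it is deterministic. If it is randomized with error at most $1/3$ and $M$ bounds the expected number of messages, then $M+k=\Omega(\mathsf R)$.*

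**Proof.** In the asynchronous case, a coordinator wakes each node and then relays the messages one at a time.

In the synchronous case, the coordinator records for each node the next round in which it would send or output if nothing reached it. It jumps to the earliest recorded round, relays the messages of that round, and updates the entries of the nodes involved.

Addresses and round numbers have $O(b)$ bits, so both simulations use $O(M+k)$ exchanges. ◀
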